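# Which Pure Scoring Rules Make Multiple-Destination Max Easy? A Dichotomy in the Unique-Winner Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Shrestha and Yang measure the credibility of a predicted winner by Max, the largest number of voters who can move from instable parties to stable parties without changing the winner. We classify the complexity of Max with any number of destination parties, in the unique-winner model, for all polynomial-time computable pure scoring rules. Max is polynomial-time computable for Plurality, Veto, 2-Veto and the trivial rule, and for rules that agree with one of these for all sufficiently large numbers of candidates. For every other pure scoring rule the decision problem is NP-complete, even with party sizes in unary. For $r$-Approval with any fixed $r\ge2$, hardness also holds in the nonunique-winner model. Thus, unless P = NP, the known tractability of $r$-Approval with one destination does not extend to several destinations, contrary to a remark of Guo et al.

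## Introduction

When voters belong to parties and follow the party line, the winner of an election can be read off from the preferences and sizes of the parties. This prediction may fail if some voters change parties. Guo, Shrestha and Yang (2014) proposed a model in which members of *instable* parties join *stable* ones, and attached two numbers to a prediction. Min is the smallest number of moves that can overturn it, and Max is the largest number of moves that it can survive.

Their proofs concern a single destination party. In that setting they show that Min is easy for all scoring rules. They also show that Max is easy for Plurality, Veto and $r$-Approval with constant $r$, and NP-hard for Borda. They remark, without proof, that the same results hold with multiple destinations.

We determine how far the positive results on Max extend when the number of destinations is unrestricted. In the unique-winner model, and unless P = NP, exactly three nontrivial polynomial-time computable pure scoring rules are tractable, up to changes for finitely many numbers of candidates. They are Plurality, Veto and 2-Veto. In particular, the remark already fails for 2-Approval.

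The hardness has the following source. Suppose that the supporters of the winner $p$ sit in very large parties. Making such a party a destination would immobilize all its members. It is better to leave a few supporters in place and spread the others over small parties, so that no rival catches up with $p$. Each small destination then carries a fixed charge, namely its own members, who cannot move. For 2-Approval this asks for a fractional matching with a cheap support, and we show that the odd cycles of such matchings can encode satisfiability. General scoring rules need further reductions, because their score gaps can differ by exponential factors while the electorate must have polynomial size.

## Related Works

The closest work is that of Guo et al. (2014), whose model we use. Perek et al. (2013) earlier studied the case in which all moving voters leave one fixed party. In the conformant bribery problem of Fitzsimmons and Hemaspaandra (2023), bribed voters must also adopt preferences that already occur. There the number of changed votes is bounded from above, and 2-Approval is tractable.

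Classifications of all pure scoring rules are known for possible winners (Betzler and Dorn 2010; Baumeister and Rothe 2012), control by adding voters (Hemaspaandra, Hemaspaandra and Schnoor 2014), and bribery and control by deleting voters (Hemaspaandra and Schnoor 2016). In the last three problems both 2-Approval and $(2,1,\dots,1,0)$ are easy, whereas both are hard here. We know of no earlier classification for multiple-destination Max.

From these dichotomies we borrow the idea of a reduction that inspects the scoring vector before choosing a construction. Encoding a cover in the last three positions is standard for 3-Veto (Lin 2011). Representing a variable by two parallel paths goes back to Even, Itai and Shamir (1976). Odd cycles in fractional matchings also drive the hardness result of Sanità (2018) on polytope diameters.

## Preliminaries

An *election with parties* has a set $\mathcal C$ of $m$ candidates and $n$ voters divided into parties. Party $P_i$ has $w_i\ge1$ members, who all cast the same linear order. Voters are listed individually, so sizes are unary. For any vector $z$ and index set $F$, we write $z(F)=\sum_{i\in F}z_i$.

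A *pure scoring rule* is a sequence of non-increasing vectors $\alpha^m\in\mathbb Q^m$ such that $\alpha^m$ arises from $\alpha^{m+1}$ by deleting one entry. We always require $\alpha^m$ to be computable in time polynomial in $m$. A candidate in position $i$ of a vote gets $\alpha^m_i$ points. Shifting a vector or multiplying it by a positive number gives an equivalent vector. Two rules are *ultimately equivalent* if their vectors are equivalent for all large $m$.

The vector of $r$-Approval consists of $r$ ones followed by zeros, and that of $r$-Veto consists of ones followed by $r$ zeros. Plurality and Veto are the cases $r=1$. The trivial rule has constant vectors.

> **Multiple-Destination-Max**
>
> **Input:** An election with parties, its unique winner $p$, and a positive integer $k$.
>
> **Question:** Can the parties be divided into stable and instable ones, and at least $k$ voters be moved from instable to stable parties, so that $p$ is still the unique winner?

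A *redistribution* is a vector $x$ of nonnegative integer party sizes with sum $n$. It is *safe* if $p$ is the unique winner under these sizes. No party both gains and loses members, so the number of voters who do not move is
$$\operatorname{cost}(x)=\sum_i\min(x_i,w_i).$$
The question is therefore whether some safe redistribution has cost at most $K=n-k$.

All our reductions start from the following NP-complete problem (Gonzalez 1985).

> **Restricted Exact Cover by 3-Sets (X3C)**
>
> **Input:** A set $U$ of $q$ elements, where $3\mid q$, and a family $\mathcal S$ of $q$ three-element subsets of $U$ such that every element lies in exactly three of them.
>
> **Question:** Do some $q/3$ members of $\mathcal S$ cover $U$?

Small instances can be solved directly, so we assume that $q\ge20$ and that $q$ exceeds any needed constant depending on the rule. An election with a budget $K$ *encodes* the X3C instance if $p$ is its unique winner, and a safe redistribution of cost at most $K$ exists exactly when an exact cover exists.

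| Rule | One destination (Guo et al.) | Multiple destinations (this paper) |
|---|---|---|
| Plurality, Veto | P | P |
| 2-Veto | not treated | P |
| $r$-Approval, fixed $r\ge2$ | P | NP-complete |
| Borda | NP-hard | NP-complete |
| Any other nontrivial pure rule | not treated | NP-complete |

*Table 1: The complexity of Max in the unique-winner model, up to ultimate equivalence.*

**Remarks:** Guo et al. define the multiple-destination problem by analogy with the one-destination problem. Our formulation spells out their division into stable and instable parties. Without this division voters could simply trade places, and Max would equal $n$ whenever no party holds a majority. The *nonunique-winner model* asks only that no candidate outscore $p$. We use it only where we say so.

## The Complexity of Max for Plurality, Veto and 2-Veto

**Theorem 1.** *Multiple-Destination-Max is polynomial-time solvable for every pure scoring rule ultimately equivalent to Plurality, Veto, 2-Veto or the trivial rule.*

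**Proof.** Group together the parties that give the same score to each candidate. If a group ends with $y$ voters and its smallest party has size $w$, then it contributes at least $\min(y,w)$ to the cost. Putting all $y$ voters in that party attains this bound. For bounded $m$ we can therefore enumerate the at most $(n+1)^{m!}$ vectors of group sizes. So assume that $m\ge9$ and that the vector is one of the four listed. The trivial vector has no unique winner.

For Plurality and Veto, groups correspond to first-ranked and last-ranked candidates, respectively. A missing group has size zero. Guess the final size $T$ of the group of $p$. Every other group must have size below $T$ for Plurality, and above $T$ for Veto. Dynamic programming over the groups and the number of voters placed so far finds the minimum cost.

For 2-Veto, regard each party as an edge joining its two vetoed candidates. Let $G$ be the multigraph on $\mathcal C\setminus\{p\}$ formed by the edges that avoid $p$. In a safe redistribution every rival has more vetoes than $p$, so the nonempty parties of $G$ form an edge cover of $G$.

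For an edge $e$ of $G$, let $\rho_e$ be the least number of further edges that extend $e$ to an edge cover. This is a minimum-weight edge cover problem, solvable in polynomial time (Schrijver 2003). We claim that the minimum cost is $\mu=\min_e(w_e+\rho_e)$. It is attained by leaving one voter in each of the $\rho_e$ further edges and putting everyone else in $e$.

Conversely, let $x$ be safe and let $Y$ be its set of nonempty edges in $G$. Then $|Y|\ge(m-1)/2\ge4$. If some $e\in Y$ has $x_e\ge w_e$, then $\operatorname{cost}(x)\ge w_e+|Y|-1\ge\mu$.

Otherwise $1\le x_e<w_e$ for all $e\in Y$. Then $|Y|\le n/2$, and some $e\in Y$ has $w_e\le n/4$, so $\mu\le3n/4$. Since $p$ has fewer than the average number $2n/m$ of vetoes,
$$\operatorname{cost}(x)\ge x(Y)>n-2n/m>3n/4\ge\mu.\qquad\blacksquare$$

## The Complexity of Max for r-Approval

We use an intermediate problem, stated generally enough to serve the next section as well.

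Let $\delta\le1$ be a nonzero rational. A *$\delta$-network* is a loopless directed graph $(V,E)$ with rational *charges* $c_e\ge0$. For $y\in\mathbb R_{\ge0}^E$, the *load* of a vertex $v$ is
$$y(\text{arcs leaving }v)+\delta\cdot y(\text{arcs entering }v).$$
For $F\subseteq E$, let $\nu(F)$ be the maximum of $y(F)$ over all $y\ge0$ that vanish outside $F$ and have all loads at most 1. The *profit* of $F$ is $\nu(F)-c(F)$.

For an integer $B\ge100$, a *$B$-test* is a $\delta$-network with a rational threshold $\theta\ge0$ such that:

- $|V|,|E|,|\delta|,\nu(E),c(E)$ and $\theta$ are at most $B$;
- if the X3C instance has an exact cover, some $F$ has profit at least $\theta$;
- otherwise, every $F$ has profit at most $\theta-1/B$.

**Lemma 1.** *For $\delta=1$, a $25q^2$-test can be constructed in polynomial time.*

**Proof.** Directions are irrelevant here, and $\nu(F)$ is the fractional matching number of $F$. We use Balinski's theorem (1965; see Schrijver 2003): some maximum fractional matching takes values in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form vertex-disjoint odd cycles.

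Write the X3C instance as a CNF formula with one variable per set. For each element, one clause says that at least one of its three sets is chosen, and three clauses forbid choosing two of them. There are $4q$ clauses and $9q$ literal occurrences. Add an unused variable if necessary, so that the number $h\le q+1$ of variables is odd.

Create vertices $z_1,\dots,z_h$, and put $z_{h+1}=z_1$. For each of the two literals $\ell$ of variable $i$, join $z_i$ to $z_{i+1}$ by a path with inner vertices $\ell^1,\dots,\ell^{8q}$. Create *terminals* $t_1,\dots,t_{8q}$. Whenever $\ell$ occurs in clause $j$, add the edges $t_{2j-1}\ell^{2j-1}$ and $t_{2j}\ell^{2j}$.

Terminal edges have charge $1/(32q)$, and all other edges have charge 0. Set $\theta=|V|/2-1/4$. The number $|V|=h+16hq+8q$ is odd, $|E|=2h(8q+1)+18q$, and all size bounds hold with $B=25q^2$.

($\Rightarrow$:) Take a satisfying assignment. The paths of the false literals form a cycle, whose edges get value $\frac12$. For each clause, choose a true literal and give value 1 to the two corresponding terminal edges. On the true paths, give value 1 to every edge $\ell^{2j-1}\ell^{2j}$ whose ends are still uncovered. This fractional matching is perfect, and its support has charge $1/4$ and profit $\theta$.

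($\Leftarrow$:) Suppose that $F$ has profit greater than $\theta-1/(32q)$. Half-integrality gives $\nu(F)=|V|/2$. Hence $F$ has at most $8q$ terminal edges, and so exactly one at each terminal.

By Balinski's theorem, $V$ is partitioned into edges and odd cycles of $F$. Since $|V|$ is odd, there is at least one cycle, and no cycle contains a terminal. The two paths of one variable form an even cycle, so our odd cycle must consist of exactly one path for each variable. Declare the literals of these paths false. Each terminal is matched to a vertex off the cycle, so each clause has a true literal. $\blacksquare$

Next we explain how to complete partly specified preferences. A vector $\alpha$ of length $m$ has a *$(j,L,\eta)$-window* if
$$j\ge1,\qquad \alpha_{j+1}\le\eta,\qquad \alpha_{j+L}=0,\qquad m\ge L(j+1)+5.$$
The window consists of the positions $j+1,\dots,j+L$.

Suppose that we have at most $L$ *named* candidates, including $p$, and at most $L$ parties. Each party *pins* a named candidate to position 1, and possibly others to further positions outside the window. Add dummies to reach $m$ candidates, and complete each preference as follows.

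Fill its free positions among $2,\dots,j$ with dummies that no other party ranks that high. There are enough, since $m-L\ge Lj$. Put $p$, unless pinned, in position $j+L$. Put the other unpinned named candidates in the window, and fill the remaining positions arbitrarily. This gives two properties.

- **(W1)** In a vote where it is unpinned, $p$ gets 0, and any other named candidate gets a score in $[0,\eta]$.
- **(W2)** A dummy gets at most $\eta$ per vote, except that the votes of one party may give it up to $\alpha_2$. If $j=1$ there is no exception.

**Lemma 2.** *Let a $B$-test with parameter $\delta$ be given. Suppose that $\alpha_1=1$, that $\alpha$ has a $(j,L,\eta)$-window with $L\ge2B^5$ and $\eta\le B^{-17}$, and that $|\alpha_s-\delta|\le\eta$ for some position $s>1$ outside the window. If $\delta<0$, suppose also that $j=1$. Then an election encoding the X3C instance can be constructed in time polynomial in $B$ and the sizes of the test and of $\alpha$. The same election works in the nonunique-winner model.*

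**Proof.** Set
$$A=B^5,\qquad \Lambda=B^7,\qquad n=\Lambda A^2=B^{17},\qquad K=\lfloor\Lambda(A-\theta)+B^6/2\rfloor.$$
The named candidates are $p$, the vertices in $V$, and $A-1$ padding candidates. We create the following parties.

1. For each arc $e$, a party of size $w_e=\lfloor\Lambda c_e\rfloor+1$ pins the tail of $e$ to position 1 and its head to position $s$.
2. For each padding candidate, a party of size 1 pins it to position 1.
3. Two *large* parties pin $p$ to position 1 and share the remaining voters as evenly as possible.

We have $w(E)\le2B^8$ and $K\le2B^{12}$. Each large party has between $n/3$ and $n/2$ members, which is more than $K$.

Consider a redistribution $x$ with $T$ voters in the large parties. The score of $p$ is exactly $T$. Since $\eta n\le1$, the score of a vertex is within 1 of its load under $(x_e)_{e\in E}$, and the score of a padding candidate is within 1 of the size of its party. A dummy scores at most 1 more than the size of some party, and at most 1 if $j=1$. In particular, $p$ is initially the unique winner: it scores at least $n-3B^8$, and every rival scores at most $n/2+1$.

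($\Rightarrow$:) Let $F$ have profit at least $\theta$, let $y$ attain $\nu=\nu(F)$, and put
$$t=\frac{n}{A+\nu}=\Lambda(A-\nu)+\frac{\Lambda\nu^2}{A+\nu}.\tag{1}$$
Then $B^{12}/2\le t\le\Lambda(A-\nu)+B^4$.

Give $\lceil ty_e\rceil$ voters to each arc party and $\lceil t\rceil$ to each padding party. Split $T=\lceil t\rceil+B+2$ voters as evenly as possible between the large parties. The total lies between $n$ and $n+2A$. Remove the surplus from one padding party.

Every load is at most $t+B$, so all vertices score less than $T$. So do the padding candidates. If $j=1$, dummies score at most 1. If $j>1$, then $\delta>0$ and all $y_e\le1$. Every party then has at most $t+1$ voters, and dummies score at most $t+2$. Thus the redistribution is safe. Its cost is at most
$$T+w(F)+A-1\le t+\Lambda c(F)+2A\le\Lambda(A-\theta)+3B^5\le K.$$

($\Leftarrow$:) Let $x$ have cost at most $K$, and suppose only that nobody outscores $p$. Both large parties must shrink, so together they contribute $T$ to the cost. Let $F=\{e:x_e\ge w_e\}$ and $\nu=\nu(F)$. Then $\operatorname{cost}(x)\ge T+\Lambda c(F)$.

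All loads and all padding party sizes are at most $T+1$. The arcs outside $F$ hold at most $2B^8$ voters, and deleting them raises any load by at most $2B^9$. Scaling gives $x(F)\le\nu\,(T+1+2B^9)$. Counting all voters, we obtain
$$n\le(A+\nu)(T+1)+3B^{10}.$$
By the identity in (1), $T\ge\Lambda(A-\nu)-4B^5$. If there were no exact cover, we would have
$$\operatorname{cost}(x)\ge\Lambda\bigl(A-\nu+c(F)\bigr)-4B^5\ge\Lambda(A-\theta)+B^6-4B^5>K,$$
a contradiction. $\blacksquare$

**Theorem 2.** *For every fixed $r\ge2$, Multiple-Destination-Max for $r$-Approval is NP-complete in both the unique-winner and the nonunique-winner model.*

**Proof.** A redistribution certifies membership in NP. For hardness, combine Lemmas 1 and 2 with $B=25q^2$, $j=r$, $s=2$, $\eta=0$, $L=2B^5$ and $m=L(r+1)+5$. $\blacksquare$

## The Complexity of Max for the Remaining Rules

We first construct tests for all other values of $\delta$.

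**Lemma 3.** *Let $g=-\delta$ if $\delta<0$, and $g=\delta(1-\delta)$ if $0<\delta<1$. If $1/H\le g\le H$ for a positive integer $H$, then a $5qH$-test with parameter $\delta$ can be constructed in polynomial time.*

**Proof.** For $\mathcal Z\subseteq\mathcal S$, let $\varphi(\mathcal Z)=|\bigcup\mathcal Z|-2|\mathcal Z|$. This integer is at most $|\bigcup\mathcal Z|/3\le q/3$, and it equals $q/3$ exactly when $\mathcal Z$ is an exact cover.

Create a vertex for each $v\in U$, and two vertices $S,S'$ for each $S\in\mathcal S$. Add an arc $(v,S)$ of charge 0 whenever $v\in S$, and an arc $(S,S')$ for each $S$. Adding arcs of charge 0 never lowers the profit, so we consider only sets $F$ containing all such arcs. Let $\mathcal O=\{S:(S,S')\in F\}$.

**Case 1: $\delta<0$.** Give each arc $(S,S')$ charge $1+2g$. Each element sends at most one unit. For $S\in\mathcal O$, the arc $(S,S')$ can carry 1 plus $g$ times the amount entering $S$. It is optimal for each element to send a full unit, to a set of $\mathcal O$ whenever possible. Thus $\nu(F)=q+|\mathcal O|+g|\bigcup\mathcal O|$, and the profit is $q+g\varphi(\mathcal O)$. Set $\theta=q+gq/3$.

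**Case 2: $\delta>0$.** Here $g\le1/4$. Give each arc $(S,S')$ charge $1-2g$. For each element $v$, add a vertex $v'$ and an arc $(v',v)$ of charge 0. Let $\mathcal Z=\mathcal S\setminus\mathcal O$. Put $\lambda_v=1$ if $v\in\bigcup\mathcal Z$, and $\lambda_v=1-\delta$ otherwise.

If $z_v\le1$ enters $v$, then at most $1-\delta z_v$ leaves it. Each unit entering a set $S\in\mathcal O$ reduces the capacity of $(S,S')$ by $\delta$. Hence the total value is at most
$$|\mathcal O|+\sum_v\bigl(z_v+\lambda_v(1-\delta z_v)\bigr)\le|\mathcal O|+q+q(1-\delta)^2+g\left|\bigcup\mathcal Z\right|.$$

To attain this bound, take all $z_v=1$ and send $1-\delta$ from each element, to a set of $\mathcal Z$ whenever possible. This puts load at most $3g<1$ on each set. Then use the remaining capacity of each $S\in\mathcal O$ on $(S,S')$. The profit is therefore $q+q(1-\delta)^2+2gq+g\varphi(\mathcal Z)$. Let $\theta$ be this expression with $q/3$ in place of $\varphi(\mathcal Z)$.

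In both cases the gap is at least $g\ge1/H$, and all size bounds hold with $B=5qH$. $\blacksquare$

Lemma 3 does not give a polynomial reduction when $g$ is extremely small or extremely large. The next lemma treats vectors whose relevant lower positions only break ties between first-place counts. The two after it treat vectors dominated by their last positions. Their proofs are in the Appendix.

**Lemma 4.** *Let $\varepsilon=1/(10q^2)$. Suppose that $\alpha_1=1$, that $\alpha$ has a $(j,L,\eta)$-window with $L\ge q^2$, and that one of the following holds:*

*(a) $j\ge2$, $0<\alpha_2\le\varepsilon$ and $\eta\le\varepsilon\alpha_2$;*

*(b) $j=1$, three positions have scores $-\gamma_1,-\gamma_2,-\gamma_3$ with $0<\gamma_1\le\gamma_2\le\gamma_3\le\varepsilon$, and $\eta\le\varepsilon\gamma_1$.*

*Then an encoding election can be constructed in polynomial time.*

**Lemma 5.** *Suppose that $q+3\le N\le m-3$, that $\alpha_N=0>\alpha_{N+1}$, and that $(q+2)\alpha_1+N\alpha_2+\alpha_{m-2}<0$. Then an encoding election can be constructed in polynomial time.*

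**Lemma 6.** *For $\alpha=(0,\dots,0,-b,-a)$ of length $q+4$ with $a>b>0$, an encoding election can be constructed in polynomial time.*

We now show that these constructions cover every remaining rule.

**Theorem 3.** *In the unique-winner model, Multiple-Destination-Max is NP-complete for every polynomial-time computable pure scoring rule that is not ultimately equivalent to Plurality, Veto, 2-Veto or the trivial rule.*

**Proof.** Membership in NP is clear. We distinguish two kinds of rules.

**Case 1: $\alpha^m_2=\alpha^m_{m-4}$ for all $m\ge11$.** This common value occurs at least six times in $\alpha^m$, and hence in $\alpha^{m+1}$. At most five entries of $\alpha^{m+1}$ differ from $\alpha^{m+1}_2$. So the common value does not depend on $m$, and we shift it to 0.

Nonzero entries never disappear as $m$ grows. Thus, for large $m$, the vector consists of a fixed first entry $\alpha_1\ge0$, then zeros, then at most four fixed negative entries.

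- If $\alpha_1>0$ and there is a negative entry, scale so that $\alpha_1=1$. Apply Lemma 3 with $\delta=\alpha_m$ and constant $H$. Then apply Lemma 2 with $j=1$, $\eta=0$, $L=2B^5$ and $s=m=2L+5$.
- If $\alpha_1=0$ and there are at least three negative entries, apply Lemma 5 with $m=q+7$.
- If $\alpha_1=0$ and there are exactly two negative entries, which are unequal, apply Lemma 6.

The remaining possibilities are the four excluded rules.

**Case 2: $\alpha^m_2>\alpha^m_{m-4}$ for some $m\ge11$.** Inserting an entry cannot decrease the second largest entry or increase the fifth smallest. So the inequality holds for all larger $m$. Define
$$B_1=25q^2,\quad D=B_1^{17},\quad B_2=10qD,\quad L=2B_2^5,\quad R=DB_2^{17},\quad J=R^2L,$$
and let $m=L(J+1)+5$. All these numbers are polynomial in $q$. Note that $R\ge4L$ and $1/R\le1/D\le\varepsilon$, with $\varepsilon$ as in Lemma 4.

The reduction computes $\alpha=\alpha^m$ and the non-decreasing sequence $\Delta_i=\alpha_2-\alpha_i$ for $i\ge2$. It then checks which of the following subcases applies.

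**Case 2.1: some $j$ with $2\le j\le J$ satisfies $\Delta_{j+L}>0$ and $\alpha_{j+1}-\alpha_{j+L}\le\Delta_{j+L}/R$.** Normalize so that $\alpha_{j+L}=0$ and $\alpha_1=1$. Then $0<\alpha_2\le1$, and there is a $(j,L,\alpha_2/R)$-window.

- If $\alpha_2>1-1/D$, apply Lemmas 1 and 2 with $\delta=1$, $B=B_1$, $s=2$ and $\eta=1/D$.
- If $1/D\le\alpha_2\le1-1/D$, apply Lemmas 3 and 2 with $\delta=\alpha_2$, $H=2D$, $B=B_2$, $s=2$ and $\eta=1/R$.
- If $\alpha_2<1/D$, apply Lemma 4(a).

**Case 2.2: there is no such $j$.** Then $\Delta_{j+1}\le(1-1/R)\Delta_{j+L}$ for all $2\le j\le J$. By monotonicity,
$$\Delta_i\le(1-1/R)\,\Delta_{i+L}\qquad(3\le i\le J+1).\tag{2}$$
Applying (2) at $i=L+1,2L+1,\dots,R^2L+1$ gives
$$\Delta_{L+1}\le(1-1/R)^{R^2}\Delta_{m-4}\le\frac{\Delta_{m-4}}{R+1}.$$

Shift so that $\alpha_{L+1}=0$, and write $(\gamma_1,\gamma_2,\gamma_3)=(-\alpha_{m-4},-\alpha_{m-3},-\alpha_{m-2})$. The last inequality becomes $\alpha_2\le\gamma_1/R$. Since $\Delta_{m-4}>0$, we have $\gamma_1>0$. There is a $(1,L,\alpha_2)$-window.

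Let $N$ be the last position with score 0, so $L+1\le N\le m-5$. If $\alpha_2>0$, then (2) gives $\alpha_{2L+1}<0$, and so $N\le2L$. Whether or not $\alpha_2=0$, it follows that $N\alpha_2\le\gamma_3/2$.

If $\gamma_3>2(q+2)\alpha_1$, Lemma 5 applies. Otherwise $\alpha_1>0$. Scale so that $\alpha_1=1$. Then $\gamma_3\le2(q+2)\le D$, and $\alpha_2\le D/R=B_2^{-17}$.

- If $\gamma_3\ge1/D$, apply Lemmas 3 and 2 with $\delta=-\gamma_3$, $H=2D$, $B=B_2$, $s=m-2$ and $\eta=\alpha_2$.
- If $\gamma_3<1/D$, apply Lemma 4(b) with $\eta=\alpha_2$.

In every case we obtain an encoding election in time polynomial in $q$. $\blacksquare$

## Conclusion

Theorems 1 and 3 classify multiple-destination Max for all polynomial-time computable pure scoring rules in the unique-winner model. Of the tractable cases found by Guo et al., Plurality and Veto carry over to several destinations. Unless P = NP, 2-Veto is the only nontrivial rule that can be added to them, up to ultimate equivalence.

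We have not classified the nonunique-winner model, although Theorem 2 settles $r$-Approval there for $r\ge2$. We have also made no attempt to optimize the degrees of our polynomials. Several of our reductions rely on very unequal party sizes, and it would be interesting to know how the classification changes when all parties have the same size.

## Appendix

### Proof of Lemma 4

Set $d=1+5q/3$ in case (a) and $d=4q/3$ in case (b). Let $n=(d+1)^2\le4q^2$ and $K=2d+1$. Below we create $l$ *small* parties of size 1, none of which ranks $p$ first. Here $l=4q+1$ in case (a) and $l=q+q^2/3$ in case (b). One further, *large* party pins $p$ first and has $n-l>\max(K,l)$ members. Preferences are completed using the window.

In both constructions, a named candidate gets a score of absolute value at most $\varepsilon$ from each vote that does not rank it first. Its total is therefore within $\varepsilon n\le0.4$ of its number of first places. Dummies score at most $0.4$. In particular, $p$ is initially the unique winner.

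Call a redistribution *balanced* if exactly $d$ small parties are nonempty, their first-ranked candidates are distinct, and each of them and the large party has $d+1$ voters. Call these $d$ candidates the *leaders*. A balanced redistribution has cost $K$.

**Claim 1.** *Every safe redistribution of cost at most $K$ is balanced.*

The large party must shrink. If it retains $T$ voters and $h$ small parties are nonempty, the cost is $T+h$. No rival can have more than $T$ first places, so
$$n\le T(h+1)\le\left(\frac{T+h+1}{2}\right)^2\le(d+1)^2=n.$$
Equality throughout proves the claim. From now on, $T=d+1$.

**Case (a).** The named candidates are $p$, a candidate $z$, the elements and the sets. One small party pins $z$ first and $p$ second. For each incidence $v\in S$, a small party pins $v$ first and $S$ second. For each $S$, a small party pins only $S$, in first position.

($\Rightarrow$:) Given an exact cover, use the party of $z$, the $q$ incidence parties of the cover, and the parties of the $2q/3$ sets outside the cover. In this balanced redistribution $p$ scores $T(1+\alpha_2)$. Each leader scores at most $T+\eta n<T(1+\alpha_2)$, and every other rival scores at most $0.4$.

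($\Leftarrow$:) Take a safe balanced redistribution. Each leader scores at least $T$, so the party of $z$ must be used, and $p$ scores $T(1+\alpha_2)$. Hence no leader is pinned second in a nonempty party.

Let $\mathcal Z$ be the family of sets that are not leaders. Every element that is a leader lies in $\bigcup\mathcal Z$. Thus $d\le1+|\bigcup\mathcal Z|+q-|\mathcal Z|$, which gives
$$\frac{2q}{3}\le\left|\bigcup\mathcal Z\right|-|\mathcal Z|\le\frac23\left|\bigcup\mathcal Z\right|\le\frac{2q}{3}.$$
So $\mathcal Z$ is an exact cover.

**Case (b).** The named candidates are $p$, the elements $v_1,\dots,v_q$, and selectors $z_1,\dots,z_{q/3}$. For each selector $z_i$ and each set $S$, a small party pins $z_i$ first and pins the elements of $S$ to the three given negative positions. For each $v_i$, a small party pins $v_i$ first. If $i\le q/3$, that party also pins $z_i$ to one of the three negative positions.

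Only $d$ candidates are ranked first by small parties. In a balanced redistribution all of them are therefore leaders, and each selector chooses exactly one set. Every choice of sets arises in this way.

The score of $p$ is $T$. A leader pinned to a negative position in some nonempty party scores at most $T-\gamma_1T+\eta n<T$. Any other leader scores at least $T$, by (W1). All selectors are of the first kind. Thus the redistribution is safe exactly when the $q/3$ chosen sets cover $U$. $\blacksquare$

### Proof of Lemma 5

Let $h=N-1-q\ge2$. The *base order* begins with fillers $f_1,\dots,f_h$, followed by the $q$ elements and then $p$, which is in position $N$. It ends with three candidates $d_1,d_2,d_3$. Dummies occupy any remaining positions. We create $N$ parties of size 1.

1. One party has the base order.
2. For each set $S$, one party has the base order with the three elements of $S$ exchanged with $d_1,d_2,d_3$.
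3. For each filler $f_i$, one party has the order obtained by exchanging $f_i$ with $d_1$, and then exchanging $f_{i+1}$ with the first-ranked candidate. Here $f_{h+1}=f_1$.

Set $K=1+h+q/3$. The cost of a redistribution is its number of nonempty parties. The score of $p$ is always 0, and dummies always have negative scores.

In each vote, every other candidate is either ahead of $p$ or in one of the last three positions. Safety therefore requires each such candidate to be in the last three positions of some nonempty party. For $d_1$ this forces the base party to be nonempty. For $f_i$ it forces the party of $f_i$ to be nonempty. For the elements it forces the nonempty set parties to cover $U$. Thus a safe redistribution of cost at most $K$ yields an exact cover.

Conversely, suppose that these requirements hold and that each filler party has exactly one voter. Then no candidate has more than $q+2$ first places. Each filler, each element and each $d_i$ scores at most $(q+2)\alpha_1+N\alpha_2+\alpha_{m-2}<0$, so the redistribution is safe.

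This applies to the initial election. Given an exact cover, it also applies after the voters of all other set parties move to the base party, which has cost $K$. $\blacksquare$

### Proof of Lemma 6

The incidence graph of the X3C instance is bipartite and 3-regular, so it has a perfect matching. Compute one, obtaining a bijection $v\mapsto S_v$ from $U$ to $\mathcal S$ with $v\in S_v$.

The candidates are $U\cup\{p,z_1,z_2,z_3\}$. Only the last two positions of a preference matter. We create the following parties.

1. $P_0$ has size 1 and ends with $p\succ z_1$.
2. $P_1$ has size 2 and ends with $z_2\succ z_3$.
3. For each $v\in U$ and $v'\in S_v\setminus\{v\}$, the party $P_{vv'}$ has size 2 and ends with $v\succ v'$.

Set $K=3+2q/3$. Call the negative of a score the *penalty*. Initially $p$ has penalty $b$ and every rival has penalty at least $\min(a,2b)>b$, so $p$ is the unique winner.

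($\Rightarrow$:) Leave one voter in $P_0$ and one in each $P_{vv'}$ with $S_v$ in the exact cover. Put everyone else in $P_1$. The same bounds on the penalties hold, and the cost is $K$.

($\Leftarrow$:) Take a safe redistribution $x$ of cost at most $K$. For $p$ to beat $z_1$, the party $P_0$ must be nonempty, so $p$ has penalty at least $b$. For $p$ to beat $z_2$, the party $P_1$ must have at least two voters. Hence the numbers $\bar x_{vv'}=\min(x_{vv'},2)$ sum to at most $2q/3$.

Let $I_v=\sum_{v'}\bar x_{v'v}$ and $O_v=\sum_{v'}\bar x_{vv'}$. Each element $v$ has penalty greater than $b$, so $I_v\ge1$ or $O_v\ge2$. Therefore
$$q\le\sum_v\left(I_v+\frac{O_v}{2}\right)=\frac32\sum\bar x_{vv'}\le q.$$
It follows that $(I_v,O_v)$ is $(1,0)$ or $(0,2)$ for every $v$. In particular all $\bar x_{vv'}\le1$, so an element $v$ with $O_v=2$ has both of its parties $P_{vv'}$ nonempty. Every other element is ranked last by exactly one of these nonempty parties, and no element with $O_v=2$ is. Hence the sets $S_v$ with $O_v=2$ partition $U$. $\blacksquare$
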